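# Sharp local minimax estimation of extreme conditional quantiles under super heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardes, Guillou and Roman (2020) estimate a conditional quantile of level $\alpha_n\to0$ from about $m_n$ local observations, under a tail condition with auxiliary function $g$. They require $\sigma_n^2:=\alpha_n/[m_ng^2(\alpha_n)]\to0$. We show that the local minimax relative mean squared error is $1-e^{-\sigma_n^2}+o(1)$, whatever the behavior of $\sigma_n$. This holds for continuous, eventually strictly decreasing, heavy or super heavy tails with regularly varying $g$, when $m_n\alpha_n\to\infty$ and the bias on a prescribed window is negligible. In this setting their requirement is necessary for any estimator to be uniformly consistent. Their estimators have infinite risk under super heavy tails, but an explicit modification attains the bound without using $g$. Finally, we give an example with oscillating $g$ in which $\sigma_n\to0$ and yet the minimax risk tends to 1.

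**Keywords:** Extreme quantile, super heavy tail, minimax risk, local estimation.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a vector $(X,Y)\in\mathbb R^p\times\mathbb R$. Write $S(y|x)=\mathbb P(Y>y|X=x)$ and $Q(\alpha|x)=\inf\{y;\ S(y|x)\le\alpha\}$. To estimate $Q(\alpha_n|x_0)$ when $\alpha_n\to0$, Gardes et al. (2020) study the weighted local estimators

$$\widehat S_n(y)=\sum_{i=1}^n\mathcal W_{n,i}\mathbb I_{\{Y_i>y\}},\qquad \widehat Q_n=\inf\{y;\ \widehat S_n(y)\le\alpha_n\}.\tag{1}$$

The weights are nonnegative functions of $\mathbb X=(X_1,\dots,X_n)$ with sum one. The effective sample size $n_{x_0}=(\sum_i\mathcal W_{n,i}^2)^{-1}$ is equivalent to a deterministic sequence $m_n$.

Their Tail First Order (TFO) condition goes beyond the maximum domains of attraction. In particular, it admits the *super heavy* tails of Fraga Alves et al. (2009), for which there is a positive function $g(\alpha)=o(\alpha)$ such that

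$$\lim_{\alpha\to0}\frac{Q(\alpha+tg(\alpha)|x_0)}{Q(\alpha|x_0)}=e^{-t}\quad\text{for all }t\in\mathbb R.\tag{2}$$

The price of this generality is that their limit theorem needs, besides $k_n:=m_n\alpha_n\to\infty$, the convergence to zero of

$$\sigma_n^2:=\frac{\alpha_n}{m_ng^2(\alpha_n)}.$$

They measure the accuracy of an estimator $T_n$ by a Monte Carlo version of

$$\mathcal R(T_n):=\mathbb E\left[\left(\frac{T_n}{Q(\alpha_n|x_0)}-1\right)^2\right],$$

and report values as large as $2\times10^6$ for a super heavy tail. The constant estimator $0$ has risk 1.

This paper determines how much of the difficulty is intrinsic. For regularly varying $g$ and a window with negligible bias, the best possible worst-case risk near a given distribution is asymptotically

$$r_n:=1-\exp(-\sigma_n^2).$$

Thus the condition $\sigma_n\to0$ cannot be weakened. The estimators, on the other hand, can be much improved. We replace the inversion in (1) by a penalized minimization, with no new tuning parameter. The resulting estimator attains $r_n$ in all regimes, and its risk also obeys a distribution-free finite sample bound.

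Earlier work on kernel estimators of extreme conditional quantiles, such as Daouia et al. (2013, 2023), gives convergence in distribution within domains of attraction. The minimax bounds of Drees (2001) and Novak (2014) also concern domains of attraction, where $\sigma_n\to0$ as soon as $k_n\to\infty$. The classical convergence of moments of sample quantiles requires a finite moment of positive order (Bickel, 1967), which (2) excludes. To our knowledge, no minimax risk was available for quantiles of super heavy tails.

Several ingredients are known. Lognormal limits of intermediate order statistics go back to Chibisov (1964); see also Balkema and de Haan (1978). The optimal shrinkage of a lognormal estimate is in Zellner (1971). Our lower bound uses the local asymptotic method of Hájek (1972), and our last example uses the constrained risk idea of Brown and Low (1996). Large deviation costs are used to make other procedures conservative by Van Parys et al. (2021) and Gösgens et al. (2026).

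Section 2 explains the construction. Section 3 locates super heavy tails within the TFO class. The main results are in Section 4, two examples are in Section 5, and the proofs are in Section 6.

## 2 Description of the approach

This section is heuristic. Suppose that $\sigma_n\to\sigma\in(0,\infty)$, and put $v_n=(m_n/\alpha_n)^{1/2}$. At the point $y=Q(\alpha_n+w/v_n|x_0)$, condition (2) and the central limit theorem give

$$\log\frac{y}{Q(\alpha_n|x_0)}\approx-\sigma w,\qquad v_n[\widehat S_n(y)-\alpha_n]\approx w+N,$$

where $N$ is standard Gaussian. Hence $\widehat Q_n/Q(\alpha_n|x_0)\approx e^{\sigma N}$.

**Case where $\sigma$ is known** – The function $c\mapsto\mathbb E(ce^{\sigma N}-1)^2$ is minimal at $c=e^{-3\sigma^2/2}$, where it equals $1-e^{-\sigma^2}$. Multiplying $\widehat Q_n$ by this constant gives the right limit law. However, it requires knowledge of $g$, and it does not make an infinite moment finite.

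**Case where $\sigma$ is unknown** – Both defects are removed by the identity

$$\inf_{w}\left\{-\sigma w+\frac{(w+N)_+^2}{6}\right\}=\sigma N-\frac32\sigma^2.$$

The second term on the left is observable and does not involve $\sigma$. Minimizing $\log y$ plus this penalty therefore gives the optimal shrinkage for all $\sigma$ at once. Moreover, $z^2/6$ is one third of the Gaussian large deviation cost. If we take one third of Bernstein's exponent instead, then in the absence of bias an overestimation by a factor $t$ has probability at most $t^{-3}$, however heavy the tail.

## 3 The scope of the Tail First Order condition

In this section $x_0$ is dropped from the notation and $y^*$ is the right endpoint. In its quantile form, the TFO condition asks for positive functions $a$ and $g$ such that

$$\lim_{\alpha\to0}\frac{Q(\alpha+tg(\alpha))-Q(\alpha)}{a(\alpha)}=\phi(t)\tag{3}$$

for all $t$ in an open interval $J\ni0$. Here $\phi$ is continuous and strictly decreasing, with $\phi(0)=0$ and $\phi'(0)=-1$.

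**Theorem 1** *If (3) holds with $g$ continuous, then one of the following is true.*

1. *$\phi(t)=-t$ near $0$.*
2. *$g(\alpha)/\alpha$ has a positive finite limit, and $Y$ belongs to a maximum domain of attraction.*
3. *$Y$ is super heavy-tailed, with auxiliary function proportional to $g$.*
4. *$y^*<\infty$, and $1/(y^*-Y)$ is super heavy-tailed, with auxiliary function proportional to $g$.*

The corresponding limits $\phi$ are familiar from Beurling regular variation (Bingham and Ostaszewski, 2020). There the convergence of $g(\alpha+sg(\alpha))/g(\alpha)$ is assumed, whereas here it is derived.

Type 1 carries no information on the tail: every continuously differentiable $Q$ with $Q'<0$ is of this type for small enough $g$. For type 2, $\sigma_n\to0$ just means $k_n\to\infty$. Type 4 is type 3 after a change of variable. Super heavy tails are thus the essential case in which to examine the condition $\sigma_n\to0$. We treat them together with heavy tails.

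**(S)** $S$ is continuous and eventually strictly decreasing. Either (2) holds with $g$ nondecreasing, or $Q$ is regularly varying at $0$ with index $-\gamma<0$ and $g(\alpha)=\alpha/\gamma$.

A regularly varying $g$ in (2) has index at least 1, so it can be taken nondecreasing. To obtain an equivalent of the risk when $\sigma_n\to0$, we also use

**(D)** $\ t^{-1}\log[Q(\alpha+tg(\alpha))/Q(\alpha)]\to-1$ as $(t,\alpha)\to(0,0)$.

Gardes et al. (2020, Proposition 1) state a property of this kind as a consequence of the TFO condition. We assume it separately, because (2) survives when $Q$ is replaced by an equivalent function, while (D) need not. Condition (D) holds if $Q$ is continuously differentiable and $g\sim-Q/Q'$ is regularly varying. The log-Pareto and log-Weibull distributions satisfy (S) and (D) with regularly varying $g$.

## 4 Optimal estimation of extreme conditional quantiles

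### 4.1 A class of penalized estimators

**Proposition 1** *Suppose that $S(\cdot|x)$ is slowly varying for all $x$ in a set of positive probability. Then $\mathcal R(\widehat Q_n)=\infty$ for all $n$, all levels $\alpha_n\in(0,1)$ with $Q(\alpha_n|x_0)\neq0$, and all weights with sum one.*

Super heavy-tailed survival functions are slowly varying (Fraga Alves et al., 2009), so no choice of weights can help. Put $\mathcal W_n^*=\max_i\mathcal W_{n,i}$ and $\Delta_n(y)=(\widehat S_n(y)-\alpha_n)_+$. We propose

$$\widetilde Q_n:=\inf_{y\ge1}\ y\,\exp\left(\frac{\Delta_n^2(y)}{6\alpha_n/n_{x_0}+2\mathcal W_n^*\Delta_n(y)}\right).\tag{4}$$

The infimum is attained at $1$ or at an observation. From now on the weights may also all vanish, as for an empty window, in which case $\widetilde Q_n:=1$. The next result needs no tail condition.

**Proposition 2** *Let $q=Q(\alpha_n|x_0)\ge1$ and $b\ge0$. Consider a value of $\mathbb X$ for which the weights sum to one and $S(q|X_i)\le(1+b)\alpha_n$ whenever $\mathcal W_{n,i}>0$.*

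1. *If $b=0$, then $\mathbb P(\widetilde Q_n>tq\,|\mathbb X)\le t^{-3}$ for all $t\ge1$, and $\mathbb E[(\widetilde Q_n/q-1)^2|\mathbb X]\le7/4$.*
2. *If $b\le1/20$, then $\mathbb E[(\widetilde Q_n/q)^{5/2}|\mathbb X]\le27\exp(5b^2\alpha_nn_{x_0})$.*

### 4.2 Main results

Throughout, $\alpha_n\to0$ and $k_n\to\infty$. Let $\mathcal B_n$ be Borel sets containing $x_0$, called windows.

**(W)** The weights vanish when $X_i\notin\mathcal B_n$, and $n\mathbb P(X\in\mathcal B_n)=O(m_n)$. For some $\delta_n\to0$, the event $\mathcal A_n=\{|n_{x_0}/m_n-1|\le\delta_n,\ v_n\mathcal W_n^*\le\delta_n\}$ has probability $1-O(m_n^{-2})$.

**(B)** For a sequence $b_n=o(k_n^{-1/2})$,
$$\left|\frac{S(y|x)}{S(y|x_0)}-1\right|\le b_n\quad\text{for all }x\in\mathcal B_n\text{ and }1\le y\le Q(\alpha_n/2|x_0).$$

By Bernstein's inequality, (W) holds for uniform weights on $\mathcal B_n$, with $m_n=n\mathbb P(X\in\mathcal B_n)$. It likewise holds for Nadaraya–Watson weights with a bounded, compactly supported kernel and a vanishing bandwidth, when the density of $X$ is continuous and positive at $x_0$. Condition (B) is the oscillation condition of Gardes et al. (2020, Corollary 1), extended to all levels above $\alpha_n/2$.

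**Theorem 2** *Assume (W) and (B), and let $S(\cdot|x_0)$ satisfy (S). Then*
$$\mathcal R(\widetilde Q_n)=r_n+o(1).$$
*Under (D), $\mathcal R(\widetilde Q_n)\sim r_n$. If (D) holds and $\sigma_n\to0$, then also*
$$\sigma_n^{-1}\left(\frac{\widetilde Q_n}{Q(\alpha_n|x_0)}-1\right)\xrightarrow{d}\mathcal N(0,1).$$

The last limit is the one stated by Gardes et al. (2020) for $\widehat Q_n$, so the penalty costs nothing in their regime.

We now compare $\widetilde Q_n$ with all estimators. Fix the law of $X$ and the windows, and set $m_n=n\mathbb P(X\in\mathcal B_n)$. Fix also a reference distribution $S_0$, a nonnegative sequence $b_n=o(k_n^{-1/2})$, and $\eta_n\to0$ with $\eta_nk_n^{1/2}\to\infty$. Let $\mathcal P_n$ be the set of conditional models which satisfy the inequality in (B), and for which $S(\cdot|x_0)$ has a density with respect to $S_0$ with values in $[1-\eta_n,1+\eta_n]$.

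**Theorem 3** *Let $S_0$ satisfy (S) with $g$ regularly varying, and define $\sigma_n$ and $r_n$ from this $g$.*

1. *With the infimum taken over all estimators based on the whole sample,*
$$\inf_{T_n}\sup_{\mathcal P_n}\mathcal R(T_n)=r_n+o(1).$$
*If $S_0$ satisfies (D), the remainder is $o(r_n)$. In both cases the bound is attained by (4) with uniform weights on $\mathcal B_n$.*
2. *There is an estimator with $T_n/Q(\alpha_n|x_0)\to1$ in probability, uniformly over $\mathcal P_n$, if and only if $\sigma_n\to0$.*
3. *Assume (D) or $\liminf\sigma_n>0$. Let $T_n$ use only the observations with $X_i\in\mathcal B_n$. Then there is a single distribution $S$, satisfying (S) with the same $g$, such that $\limsup\mathcal R(T_n)/r_n\ge1$ when $Y$ has law $S$ and is independent of $X$.*

**Remarks** – 1) The competing estimators may use $S_0$ and $g$, while (4) uses neither.

2) Taking $\mathcal B_n=\mathbb R^p$ gives the unconditional problem. Statement 3 then applies to every estimator.

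3) The class $\mathcal P_n$ imposes nothing outside the window and no second order tail condition. The theorem does not address bandwidth selection, or gains under stronger models.

## 5 Two examples

**The log-Weibull model** – Model M4 of Gardes et al. (2020) is $S(y|x)=\exp\{-\xi(\log y)^{\theta(x)}\}$, with $X$ uniform on $[0,1]$ and $\theta$ smooth with values in $(0,1)$. Proposition 1 shows that every entry of their Table 4 estimates an infinite quantity. With $u_n=\log(1/\alpha_n)$ and $\theta=\theta(x_0)$,

$$\sigma_n^2=\frac{(u_n/\xi)^{2/\theta-2}}{\theta^2\xi^2k_n}.$$

For a window of radius $h_n$, condition (B) holds if $k_n^{1/2}h_nu_n\log u_n\to0$, and Theorem 2 then applies under (W). Their hardest setting has $\xi=1/2$, $\theta=0.83125$ and $\alpha_n=0.02$. There $\sigma_n^2\approx667/m_n$, which lies between about $1.1$ and $6.7$ for $100\le m_n\le600$. The regime where $\sigma_n$ is not small thus arises at ordinary sample sizes.

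**An oscillating auxiliary function** – The monotonicity of $g$ cannot simply be removed from Theorem 2, whichever estimator is used.

**Theorem 4** *Let $\alpha_n=2^{-\lfloor(\log_2n)/2\rfloor}$ and $S_0(y)=(\log y)^{-4}$, $y\ge e$. There is a continuous distribution $S_1$ satisfying (2) and (D) whose auxiliary function agrees with that of $S_0$ at every $\alpha_n$. In particular, $\sigma_n\to0$ for both laws if $m_n/n^{3/4}\to\infty$. Nevertheless, if $\mathcal R_j$ is the risk when $Y$ has law $S_j$ and is independent of $X$, every estimator satisfies*
$$\limsup\mathcal R_1(T_n)<1\quad\Longrightarrow\quad\mathcal R_0(T_n)\to\infty,$$
*and $\inf_{T_n}\max_{j=0,1}\mathcal R_j(T_n)\to1$.*

## 6 Proofs

### 6.1 Proof of Theorem 1

Assume that statement 1 fails. Let $\phi_\alpha(t)$ be the ratio in (3). By monotonicity it converges locally uniformly on $J$. Since $J$ contains negative numbers and levels are nonnegative, $g(\alpha)=O(\alpha)$. Hence $\alpha_s:=\alpha+sg(\alpha)$ is eventually positive and tends to $0$, locally uniformly in $s\in J$. With $G_\alpha(s)=g(\alpha_s)/g(\alpha)$ and $H_\alpha(s)=a(\alpha_s)/a(\alpha)$,

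$$\phi_\alpha(s+tG_\alpha(s))-\phi_\alpha(s)=H_\alpha(s)\phi_{\alpha_s}(t).$$

Suppose that, along a sequence, $\alpha\to0$, $s_\alpha\to s\in J$ and $G_\alpha(s_\alpha)\to G\in(0,\infty)$. Taking a small $t\ne0$ shows that $H_\alpha(s_\alpha)$ tends to some $H\in(0,\infty)$, and then

$$\phi(s+Gt)-\phi(s)=H\phi(t)\quad\text{whenever }t,\ s+Gt\in J.\tag{5}$$

If $s=0$, differentiating at $0$ gives $H=G$. If also $G\neq1$, iterating (5) towards $0$ gives $\phi(t)=-t$, which is excluded. So $s=0$ forces $G=1$. As $G_\alpha$ is continuous and $G_\alpha(0)=1$, the intermediate value theorem yields $G_\alpha(s)\to1$ as $(\alpha,s)\to(0,0)$.

Consequently, for each small $s$, (5) holds with some $(G_s,H_s)$, and this pair tends to $(1,1)$ as $s\to0$. Let $N_s=|s|+|G_s-1|+|H_s-1|$. Along a sequence of nonzero $s\to0$,
$$(s,G_s-1,H_s-1)/N_s\to(c_0,c_1,c_2)\ne0.$$
Divide $\phi(s+G_st)-\phi(t)=(H_s-1)\phi(t)+\phi(s)$ by $N_s$. In the sense of distributions on $J$, the limit is
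$$(c_0+c_1t)\phi'(t)=c_2\phi(t)-c_0.$$
If $c_0=0$, then $c_1\ne0$ and $\phi$ is a multiple of $|t|^{c_2/c_1}$ on each side of $0$. Since $\phi'(0)=-1$, this again gives $\phi(t)=-t$. So $c_0\neq0$, the function $\phi$ is smooth near $0$, and for some $\rho,\kappa$,
$$(1+\rho t)\phi'=\kappa\phi-1,\qquad(1+\rho t)\phi''=(\kappa-\rho)\phi'.$$
Here $\kappa\ne\rho$, since statement 1 fails. Differentiating (5) once and twice at $t=0$ now determines $G$ and $H$. Thus, for some $s_0>0$,

$$G_\alpha(s)\to1+\rho s,\qquad H_\alpha(s)\to1-\kappa\phi(s),\qquad\text{uniformly in }|s|\le s_0.\tag{6}$$

For small $\beta_0$, the sequence $\beta_{j+1}=\beta_j-s_0g(\beta_j)$ decreases to $0$, because $g$ is continuous and positive. By (6), $g(\beta_j)-g(\beta_{j+1})=(\rho+o(1))(\beta_j-\beta_{j+1})$, uniformly in $j$ as $\beta_0\to0$. Summing gives $g(\alpha)/\alpha\to\rho$. In particular $\rho\ge0$.

If $\rho>0$, then for $x$ near 1,
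$$\frac{a(x\alpha)}{a(\alpha)}\to x^{\kappa/\rho},\qquad\frac{Q(x\alpha)-Q(\alpha)}{a(\alpha)}\to-\frac1\rho\int_1^xz^{\kappa/\rho-1}dz.$$
The set of $x$ for which both limits hold is closed under multiplication, so it is $(0,\infty)$. This is the domain of attraction condition (de Haan and Ferreira, 2006, Theorem 1.1.6).

If $\rho=0$, then $\kappa\ne0$ and $\phi(t)=(1-e^{\kappa t})/\kappa$ near $0$. For fixed $\beta_0$ and $j\to\infty$,
$$\frac{a(\beta_{j+1})}{a(\beta_j)}\to e^{-\kappa s_0},\qquad Q(\beta_{j+1})-Q(\beta_j)\sim\frac{a(\beta_j)-a(\beta_{j+1})}{\kappa}.$$
Summation gives $Q\sim a/|\kappa|$ along $(\beta_j)$ if $\kappa<0$. If $\kappa>0$, it gives $y^*<\infty$ and $y^*-Q\sim a/\kappa$. By (3) and (6), these equivalences extend to the levels between successive $\beta_j$. Put $V=Q$ in the first case and $V=1/(y^*-Q)$ in the second. Then $V(\alpha+tg(\alpha))/V(\alpha)\to e^{-|\kappa|t}$ uniformly in $|t|\le s_0$. Since $G_\alpha\to1$, iteration extends this to all real $t$. ■

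### 6.2 Proof of Propositions 1 and 2

**Proof of Proposition 1** – We have $\widehat Q_n\ge\min_iY_i$. With positive probability, the conditional survival function $\prod_iS(\cdot|X_i)$ of this minimum is slowly varying. Its positive part then has infinite second moment. ■

We shall use Bernstein's inequality in the following form. A sum of independent centered variables, bounded by $\varepsilon$ and with total variance at most $V$, exceeds $z>0$ with probability at most $\exp[-z^2/(2V+2\varepsilon z/3)]$. Given $\mathbb X$, put

$$v=(n_{x_0}/\alpha_n)^{1/2},\quad\varepsilon=v\mathcal W_n^*,\quad\pi(z)=\frac{z_+^2}{6+2\varepsilon z_+},\quad R=\frac{\widetilde Q_n}{Q(\alpha_n|x_0)}.$$

The exponent in (4) equals $\pi(v[\widehat S_n(y)-\alpha_n])$.

**Proof of Proposition 2** – Work given $\mathbb X$. Taking $y=q$ in (4) gives $\log R\le\pi(Z)$, where $Z=v[\widehat S_n(q)-\alpha_n]$. We have $\mathbb EZ\le\mu:=b(\alpha_nn_{x_0})^{1/2}$ and $\operatorname{Var}Z\le1+b$. With $Z'=Z-\mathbb EZ$, Bernstein's inequality gives
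$$\mathbb P(\pi(Z')>x)\le e^{-3x/(1+b)},\qquad x\ge0.$$
If $b=0$, this yields $\mathbb P(R>t)\le t^{-3}$, and hence
$$\mathbb E(R-1)^2\le1+\int_2^\infty2(t-1)t^{-3}dt=7/4.$$

For statement 2, the nondecreasing function $\sqrt\pi$ is subadditive, since $\sqrt{\pi(z)}/z$ is nonincreasing on $(0,\infty)$. Therefore $\pi(Z)\le\frac{11}{10}\pi(Z')+\frac{11}{6}\mu^2$, and $R^{5/2}\le\exp[\frac{11}4\pi(Z')+5\mu^2]$. As $3/(1+b)\ge20/7$,
$$\mathbb E\exp\left[\tfrac{11}4\pi(Z')\right]\le\frac{20/7}{20/7-11/4}<27.\qquad■$$

### 6.3 Proof of Theorem 2

To obtain the uniformity needed in Theorem 3, we allow the law at $x_0$ to depend on $n$.

**Lemma 1** *Let $S_0$ satisfy (S). Suppose that $S_n=S_0$, or that $g$ is regularly varying and the density of $S_n$ with respect to $S_0$ tends uniformly to 1. Let $Q_n$ be the quantile function of $S_n$, and put $L_n(t)=\log[Q_n(\alpha_n+tg(\alpha_n))/Q_n(\alpha_n)]$.*

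1. *$L_n(t)\to0$ as $(t,n)\to(0,\infty)$. In the super heavy case, $L_n(t)\to-t$ locally uniformly.*
2. *There is $y_0>1$ such that, for large $n$, $Q_n(S_n(y))=y$ for $y\ge y_0$, and $L_n(t)\ge-3(1+t)$ whenever $t\ge0$ and $\alpha_n+tg(\alpha_n)\le S_n(y_0)$.*
3. *Under (D), $L_n(t)/t\to-1$ as $(t,n)\to(0,\infty)$.*

**Proof** – First let $S_n=S_0$. Statements 1 and 3 follow from the assumptions and monotonicity. Choose $y_0$ so large that $S_0$ is strictly decreasing beyond $y_0-1$ and $Q_0(\beta+g(\beta))\ge e^{-2}Q_0(\beta)$ for $\beta\le S_0(y_0)$. In the heavy case this is possible because $(1+1/\gamma)^{-\gamma}>e^{-1}$. As $g$ is nondecreasing, $Q_0(\beta+g(\alpha_n))\ge e^{-2}Q_0(\beta)$ for $\alpha_n\le\beta\le S_0(y_0)$. Iteration gives statement 2 with the constant 2.

In general $S_n=\Phi_n\circ S_0$, where $\Phi_n(0)=0$ and $\Phi_n'\to1$ uniformly. Put $\alpha_n'=\Phi_n^{-1}(\alpha_n)\sim\alpha_n$. Regular variation gives $g(\alpha_n')\sim g(\alpha_n)$, so

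$$Q_n(\alpha_n+tg(\alpha_n))=Q_0\big(\alpha_n'+t(1+o(1))g(\alpha_n')\big)\tag{7}$$

uniformly in $t$. The three statements follow. ■

We prove Theorem 2 for $S(\cdot|x_0)=S_n$ as in Lemma 1. By passing to subsequences, assume $\sigma_n\to\sigma\in[0,\infty]$. Note that $\sigma>0$ occurs only in the super heavy case. Until Step 5, we condition on an arbitrary sequence of designs in $\mathcal A_n$. We may then replace $m_n$ by $n_{x_0}$, so that $v\alpha_n=k_n^{1/2}$, $\sigma_n=1/[vg(\alpha_n)]$ and $\varepsilon\to0$.

**Step 1: the empirical process** – For $-k_n^{1/2}<w\le\bar w:=v[S_n(y_0)-\alpha_n]$, define the nondecreasing process
$$Z(w)=v\big[\widehat S_n(Q_n(\alpha_n+w/v))-\alpha_n\big].$$
For $w\ge-k_n^{1/2}/2$, condition (B) gives
$$|\mathbb EZ(w)-w|\le b_n(k_n^{1/2}+|w|),\qquad\operatorname{Var}Z(w)\le(1+b_n)(1+|w|k_n^{-1/2}).$$
For large $n$ these bounds are at most $(1+|w|)/8$ and $2(1+|w|)$. Bernstein's inequality then gives

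$$\mathbb P(|Z(w)-w|\ge x)\le2e^{-x/66}\quad\text{for }x\ge(1+|w|)/4.\tag{8}$$

Let $\Xi=\sup_{0\le w\le\bar w}(w/2-Z(w))_+$. If $\Xi>x+1$, monotonicity gives an integer $j\in[0,\bar w]$ with $j-Z(j)>x+(j+1)/2$. Summing (8) over $j$,

$$\mathbb P(\Xi>x+1)\le Ce^{-x/66},\qquad x\ge0.\tag{9}$$

The variable $Z(0)$ has mean $o(1)$, variance $1+o(1)$ and summands bounded by $\varepsilon$. So $Z(0)\xrightarrow{d}\mathcal N(0,1)$. For fixed $w$, the increment $Z(w)-Z(0)$ has mean $w+o(1)$ and variance at most $|w|k_n^{-1/2}+3b_n$ for large $n$. By monotonicity, for every $A>0$,

$$\sup_{|w|\le A}|Z(w)-Z(0)-w|\xrightarrow{\mathbb P}0.\tag{10}$$

We can write $\log R=\inf_wF(w)$, where $F(w)=L_n(\sigma_nw)+\pi(Z(w))$ for $w<\bar w$, and $F(\bar w)$ is the contribution of $1\le y\le y_0$ to (4). The latter is at least $L_n(\sigma_n\bar w)-\log y_0+\pi(Z(\bar w))$. By Lemma 1,

$$F(w)\ge\pi(Z(w))-C(1+\sigma_nw),\qquad0\le w\le\bar w.\tag{11}$$

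**Step 2: expansion when $\sigma<\infty$** – Let $s_n=\sigma_n$ if $\sigma=0$ and (D) holds, and let $s_n=1$ otherwise. By Lemma 1, $L_n(\sigma_nw)=-\sigma_nw+o(s_n)$ locally uniformly. We claim that

$$\log R=\sigma_nZ(0)-\tfrac32\sigma_n^2+o_{\mathbb P}(s_n).\tag{12}$$

Take $A$ large and work on $\{\Xi\le A/4,\ |Z(0)|\le A/2\}$, whose probability is as close to 1 as we wish. Note that

$$\pi(z)\ge\min\{z^2/12,\ z/(4\varepsilon)\},\qquad z\ge0.\tag{13}$$

For $w\ge A$ we have $Z(w)\ge w/4$, so (11) and (13) give $F(w)\ge\sigma_nA$ when $A$ and $n$ are large. For $w\le-A$, we have $F(w)\ge L_n(-\sigma_nA)=\sigma_nA+o(s_n)$. For $|w|\le A$, (10) gives $Z(w)\le2A$ outside an event of vanishing probability, and uniformly
$$F(w)=\sigma_nZ(0)+\pi(Z(w))-\sigma_nZ(w)+o_{\mathbb P}(s_n)\ge\sigma_nZ(0)-(\tfrac32+\varepsilon A)\sigma_n^2+o_{\mathbb P}(s_n).$$
This proves the lower bound in (12).

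For the upper bound, fix $\eta\in(0,1)$ and take $w=3\sigma_n-Z(0)-\eta$. By (10), $Z(w)\le3\sigma_n$ with probability tending to 1. Then $\pi(Z(w))\le3\sigma_n^2/2$, and
$$F(w)\le\sigma_nZ(0)-\tfrac32\sigma_n^2+\eta\sigma_n+o_{\mathbb P}(s_n).$$
Letting $\eta\to0$ proves (12).

**Step 3: convergence of the risk** – By Proposition 2, $R^2$ is uniformly integrable. If $\sigma<\infty$, (12) gives
$$\mathbb E(R-1)^2\to\mathbb E\big(e^{\sigma N-3\sigma^2/2}-1\big)^2=1-e^{-\sigma^2}.$$
If $\sigma=\infty$, then $L_n(\sigma_n)\to-\infty$ by Lemma 1 and monotonicity, while $\pi(Z(1))=O_{\mathbb P}(1)$. Thus $\log R\le F(1)\to-\infty$ in probability, and $\mathbb E(R-1)^2\to1$.

**Step 4: the case $\sigma=0$ under (D)** – By (12), $(R-1)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$. We show that its square is uniformly integrable. Choose $\delta\in(0,1]$ such that, for large $n$, $\delta g(\alpha_n)\le\alpha_n/2$ and $|L_n(t)|\le2|t|$ on $[-\delta,\delta]$.

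Then (11) improves to $F(w)\ge\pi(Z(w))-C'\sigma_nw$ for $w\ge0$, while $F(w)\ge0$ for $w\le0$. Using $w\le2(Z(w)+\Xi)$ for $w\ge0$, together with (13), we get for large $n$
$$\log R\ge-2C'\sigma_n\Xi-12C'^2\sigma_n^2.$$
By (9), $(1-R)_+/\sigma_n$ has uniformly exponential tails.

Next, let $1\le x\le\delta/\sigma_n$. If $Z(-x)\le0$, then $\log R\le2\sigma_nx$. So (8) gives $\mathbb P(\log R>2\sigma_nx)\le2e^{-x/66}$. Hence $\sigma_n^{-1}(R-1)_+\mathbb I_{\{R\le e^{2\delta}\}}$ also has uniformly exponential tails. Finally, by Hölder's inequality and Proposition 2,
$$\mathbb E\big[R^2\mathbb I_{\{R>e^{2\delta}\}}\big]\le(\mathbb ER^{5/2})^{4/5}\big(2e^{-\delta/(66\sigma_n)}\big)^{1/5}=o(\sigma_n^2).$$
Therefore $\mathbb E(R-1)^2\sim\sigma_n^2\sim r_n$.

**Step 5: removing the conditioning** – The designs were arbitrary, so the preceding conclusions hold uniformly on $\mathcal A_n$. Let $M_n$ be the number of $X_i$ in $\mathcal B_n$. When the weights do not all vanish, $n_{x_0}\le M_n$. By Proposition 2, the conditional risk is thus always at most $2+27\exp(5b_n^2\alpha_nM_n)$ for large $n$. Since $M_n$ is binomial with mean $O(m_n)$, we have $\mathbb E\exp(10b_n^2\alpha_nM_n)\to1$. By the Cauchy–Schwarz inequality, $\mathcal A_n^c$ contributes $O(1/m_n)$ to the risk. This is $o(r_n)$, because $m_n\to\infty$ and $m_n\sigma_n^2=\alpha_n/g^2(\alpha_n)\to\infty$. ■

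### 6.4 Proof of Theorem 3

**Statement 1** – Section 6.3 applies to every sequence of models in $\mathcal P_n$, which gives the upper bound. For the lower bound, assume again that $\sigma_n\to\sigma\in[0,\infty]$. On $(0,1)$ define the centered function
$$\ell_n=\mathbb I_{(\alpha_n/k_n,\alpha_n]}-\frac{\alpha_n(1-1/k_n)}{1-\alpha_n}\mathbb I_{(\alpha_n,1)}.$$
Let $S_{n,u}$ have density $1+uk_n^{-1/2}\ell_n(S_0(y))$ with respect to $S_0$. Let $\mathbb P_u$ be the model with conditional law $S_{n,u}$ on $\mathcal B_n$ and $S_0$ elsewhere. For bounded $u$ and large $n$, it belongs to $\mathcal P_n$.

Under $\mathbb P_0$, the variables $\zeta_i=k_n^{-1/2}\mathbb I_{\mathcal B_n}(X_i)\ell_n(S_0(Y_i))$ are independent, centered and bounded by $k_n^{-1/2}$. Their total variance tends to 1. Hence $N_n:=\sum_i\zeta_i\xrightarrow{d}N$ and $\sum_i\zeta_i^2\to1$ in probability. Locally uniformly in $u$, the likelihood ratio is

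$$\Lambda_n(u)=\prod_i(1+u\zeta_i)=\exp\big(uN_n-u^2/2+o_{\mathbb P}(1)\big).\tag{14}$$

We have $S_{n,u}(Q_0(\alpha_n))=\alpha_n+u\alpha_nk_n^{-1/2}(1-1/k_n)$ and $\alpha_nk_n^{-1/2}=\sigma_ng(\alpha_n)$. The target under $\mathbb P_u$ is therefore
$$Q_0\big(\alpha_n-u\sigma_ng(\alpha_n)(1+o(1))\big)=:Q_0(\alpha_n)/q_n(u).$$
If $\sigma<\infty$, then $q_n(u)\to e^{-\sigma u}$ locally uniformly. If $\sigma=0$ and (D) holds, then $(1-q_n(u))/\sigma_n\to u$ locally uniformly.

Let $\lambda$ be a measure with bounded support and mass at most 1, and put $d\mu_n=\Lambda_nd\lambda$. Average the risk against $\lambda$ and minimize a quadratic for each sample. This gives, for any $T_n$,

$$\sup_{\mathcal P_n}\mathcal R(T_n)\ge\mathbb E_0\inf_t\int(tq_n-1)^2d\mu_n=\mathbb E_0\frac{\iint[q_n(u)-q_n(u')]^2\mu_n(du)\mu_n(du')}{2\int q_n^2\,d\mu_n}.\tag{15}$$

Suppose $0<\sigma<\infty$. Let $\lambda$ be the restriction to $[-c,c]$ of the law $\lambda_V=\mathcal N(0,V)$. Use (14) and Fatou's lemma, first as $n\to\infty$ and then as $c\to\infty$. This replaces $q_n(u)$ by $e^{-\sigma u}$, and $\mu_n$ by $e^{uN-u^2/2}\lambda_V(du)$. The latter is a Gaussian law with variance $\tau=V/(1+V)$, multiplied by a random mass with mean 1. The ratio in (15) then equals this mass times $1-e^{-\sigma^2\tau}$. Letting $V\to\infty$ gives the lower bound $1-e^{-\sigma^2}$.

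If $\sigma=0$, the additive lower bound is trivial. Under (D), divide (15) by $\sigma_n^2$. The same argument gives the lower limit $\tau$, and we let $\tau\to1$.

If $\sigma=\infty$, let $\lambda$ be uniform on $\{j/\sigma_n;\ 1\le j\le K\}$. Then $\Lambda_n(j/\sigma_n)\to1$ in probability and $q_n(j/\sigma_n)\to e^{-j}$. The lower limit of (15) is at least
$$1-\frac{(\sum_{j\le K}e^{-j})^2}{K\sum_{j\le K}e^{-2j}}\ge1-\frac3K,$$
and we let $K\to\infty$.

**Statement 2** – Sufficiency follows from statement 1. Conversely, suppose that $\sigma_n\to\sigma\in(0,\infty]$ along a subsequence. By (14), $\mathbb P_0$ and $\mathbb P_{1/\sigma_n}$ are mutually contiguous there. The ratio of their targets tends to $e$, so no estimator is consistent under both.

**Statement 3** – The risk of $T_n$ is unchanged if $S_{n,u}$ is used for all $x$. Put $S^{(0)}=S_0$. Suppose that $S^{(j-1)}$ is continuous and coincides with $S_0$ near infinity. Apply the lower bound with reference $S^{(j-1)}$. It provides an arbitrarily large $n_j$ and a perturbation $S^{(j)}$ at which
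$$\mathcal R(T_{n_j})>(1-1/j)\,r_{n_j}.$$
Since $\ell_n$ vanishes near $0$, the law $S^{(j)}$ still coincides with $S_0$ near infinity. Its log-density with respect to $S^{(j-1)}$ is uniformly $O(\eta_{n_j})$.

By Fatou's lemma and continuity of the quantile, there is $d_j\in(0,1/j)$ such that the displayed inequality persists for every law whose log-density with respect to $S^{(j)}$ is bounded by $d_j$. Choose the indices successively so large that, for every $j$, the sup norms of all later log-densities sum to at most $d_j$. The limit law $S$ then satisfies all these inequalities. Its density with respect to $S_0$ is positive and tends to 1 at infinity. The computation (7), for fixed $t$, shows that $S$ satisfies (S) with the same $g$. ■

### 6.5 Proof of Theorem 4

Let $\chi:\mathbb R\to[0,1]$ be smooth and 1-periodic, with $\chi(0)=1$ and $\chi=0$ on $[1/3,2/3]$. Define
$$g_0(\alpha)=4\alpha^{5/4},\qquad g_1(\alpha)=g_0(\alpha)\big[\alpha^4+(1-\alpha^4)\chi(\log_2\alpha)\big],$$
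and $\log Q_j(\alpha)=1+\int_\alpha^1d\beta/g_j(\beta)$. Then $Q_0(\alpha)=\exp(\alpha^{-1/4})$ is the quantile function of $S_0$. Let $S_1$ have quantile function $Q_1$.

Since $g_j'(\alpha)=O(\alpha^{1/4})$, we have $g_j(\alpha+tg_j(\alpha))/g_j(\alpha)\to1$ locally uniformly. Integration gives (2) and (D). Moreover, $g_1(\alpha_n)=g_0(\alpha_n)$ and $\sigma_n^2\le n^{3/4}/(16m_n)$.

Integrating over $[2^{1/3}\alpha_n,2^{2/3}\alpha_n]$, where $g_1(\beta)=4\beta^{21/4}$, gives $\log Q_1(\alpha_n)\ge cn^2$ for large $n$. In contrast, $\log Q_0(\alpha_n)\le n^{1/8}$. We also have $\log Q_1(\beta)\le\beta^{-5}$ for all $\beta$. Hence the event $E_n=\{\max_i\log Y_i\le n^{10}\}$ has probability at least $1-1/n$ under $S_1$.

On $[1,\infty)$, the density of $\log Y$ is $4z^{-5}$ under $S_0$, and at most $4$ under $S_1$. On $E_n$, the likelihood ratio of $S_0$ to $S_1$ is therefore at least $n^{-50n}$.

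Fix $\delta\in(0,1)$ and suppose that $\mathcal R_1(T_n)\le1-\delta$. The loss is at least $1-\delta/2$ when $T_n<\delta Q_1(\alpha_n)/4$. So the complementary event has probability at least $\delta/2$ under $S_1$. Changing measure on its intersection with $E_n$, we obtain for large $n$
$$\mathcal R_0(T_n)\ge\left(\frac\delta2-\frac1n\right)n^{-50n}\left(\frac\delta4e^{cn^2-n^{1/8}}-1\right)^2\to\infty.$$
This bound does not depend on $T_n$, and the estimator $0$ has risk 1. Both assertions follow. ■

## References

[1] Balkema, A.A. and de Haan, L. (1978). Limit distributions for order statistics I, II. *Theory of Probability and its Applications*, 23, 77–92 and 341–358.

[2] Bickel, P.J. (1967). Some contributions to the theory of order statistics. *Proceedings of the Fifth Berkeley Symposium*, 1, 575–591.

[3] Bingham, N.H. and Ostaszewski, A.J. (2020). General regular variation, Popa groups and quantifier weakening. *Journal of Mathematical Analysis and Applications*, 483, 123610.

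[4] Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24, 2524–2535.

[5] Chibisov, D.M. (1964). On limit distributions for order statistics. *Theory of Probability and its Applications*, 9, 142–148.

[6] Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression. *Bernoulli*, 19, 2557–2589.

[7] Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. *The Annals of Statistics*, 51, 2040–2066.

[8] Drees, H. (2001). Minimax risk bounds in extreme value theory. *The Annals of Statistics*, 29, 266–294.

[9] Fraga Alves, I., de Haan, L. and Neves, C. (2009). A test procedure for detecting super-heavy tails. *Journal of Statistical Planning and Inference*, 139, 213–227.

[10] Gardes, L., Guillou, A. and Roman, C. (2020). Estimation of extreme conditional quantiles under a general tail first order condition. *Annals of the Institute of Statistical Mathematics*, 72, 915–943. Results and tables are numbered here as in hal-01818521v1.

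[11] Gösgens, M., van Parys, B.P.G. and Zwart, B. (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

[12] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

[13] Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium*, 1, 175–194.

[14] Novak, S.Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli*, 20, 979–989.

[15] Van Parys, B.P.G., Mohajerin Esfahani, P. and Kuhn, D. (2021). From data to decisions: distributionally robust optimization is optimal. *Management Science*, 67, 3387–3402.

[16] Zellner, A. (1971). Bayesian and non-Bayesian analysis of the log-normal distribution and log-normal regression. *Journal of the American Statistical Association*, 66, 327–330.
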